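\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\mh}{\hat{\mathbf{m}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\tmu}{\tilde{\boldsymbol{\mu}}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\tX}{\tilde{\boldsymbol{X}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
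\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Understanding the Separability Gain of Graph Convolution:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging over neighbors can help node classification even when most edges join different classes. The main theorem of Wang, Guo, Yang and Wang (2024) measures this effect by a separability gain in Heterophilous Stochastic Block Models. In this paper, we derive the gain from one binomial tail bound and a picture of two touching balls, without computing the decision boundary. The theorem is false in its printed generality, so the statement we prove is necessarily a corrected one. Firstly, under the original assumptions, we find the gain for every fixed pair of distinct neighborhood distributions. This proves the printed formula in exactly those cases of this regime in which it is true, including asymptotically equal class degrees, the case that the original proof treats. Secondly, we show that unequal degrees can make the printed formula fail for every classifier. Finally, for equal degrees, a single identity extends the formula to arbitrary feature noise and dimension, and shows that it needs a constant correction when the gain stays bounded.
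\end{abstract}

\section{Introduction}

A graph convolution (GC) replaces the features of each node by an average over its neighborhood \citep{kipf}. Its benefit is easy to see when neighbors tend to share a label. \citet{ma} showed that it can also be useful under heterophily, provided that different classes see different mixtures of labels around them.

\citet{wang} made this quantitative for any number of classes. Suppose that class $t$ has averaged degree $\bar D_t$ and neighborhood distribution $\mh_t$. Their main result, Theorem~2, states that one GC operation multiplies the signal-to-noise ratio between classes $t$ and $k$ by
\begin{equation}
F_{tk}=\frac{1}{\sqrt2}\Big\|\sqrt{\bar D_k}\,\mh_k-\sqrt{\bar D_t}\,\mh_t\Big\|,
\label{eq:F}
\end{equation}
up to a factor $1+o(1)$. Their proof, the only one we know of, passes through five lemmas, expands a quadratic decision boundary, and then discards terms until the boundary is linear. Yet the final answer is only a distance. This suggests a question: \textit{can the gain be found without computing the decision boundary?}

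It can. Grow a ball around each of the two class centers, at a speed equal to the standard deviation of that class, until the balls touch. By the triangle inequality, each class wins the likelihood comparison on almost all of its own ball. The error probability is thus trapped between the probability of entering the other ball and that of leaving one's own, and these have the same exponent.

The argument also reveals that \emph{the theorem is false as printed}, so that its literal statement cannot be proved. Our results are the following.
\begin{enumerate}
\item For the impact of heterophily, we show that the gain is $\|\mh_k-\mh_t\|/\sqrt2$ times the harmonic mean of $\sqrt{\bar D_t}$ and $\sqrt{\bar D_k}$ (Theorem~\ref{thm:main}). For fixed feature parameters and fixed $\mh_t\ne\mh_k$, only the two original assumptions are needed. The printed theorem then holds if and only if $F_{tk}$ is asymptotic to this gain, and in particular when $\bar D_k/\bar D_t\to1$ (Corollary~\ref{cor:printed}).
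\item For the impact of unequal degrees, we give a model in which the printed theorem predicts perfect accuracy although every classifier has a constant error (Proposition~\ref{prop:counter}). We also identify the aggregator whose gain is $F_{tk}$ (Corollary~\ref{cor:sqrt}).
\item For the impact of weak signals, we prove the printed formula for equal degrees, any noise level and any dimension, provided that $F_{tk}=\omega(\sqrt{\log n})$. We show that it can fail when $F_{tk}$ is bounded (Theorem~\ref{thm:equal}).
\end{enumerate}
Appendix~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}. No lemma of \citet{wang} is used.

\section{Preliminaries}

\textbf{Notations.}
Nodes and classes are indexed by $[n]=\{0,\dots,n-1\}$ and $[c]$. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard Gaussian distribution function. Limits are taken as $n\to\infty$, and $a\asymp b$ means that $a/b$ and $b/a$ are bounded. Implied constants never depend on $n$ or on a node. An event holds \emph{with high probability} if its probability is $1-O(n^{-K})$, where $K>0$ is any constant chosen in advance.

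\textbf{Graph Convolution.}
The adjacency matrix $\bA=[a_{ij}]$ has $a_{ii}=1$, and $\bD$ is diagonal with entries $D_{ii}=\sum_j a_{ij}$. A GC operation maps the features $\bX\in\RR^{n\times d}$ to $\tX=\bD^{-1}\bA\bX$.

\textbf{Contextual Stochastic Block Models.}
In the two-class model of \citet{deshpande}, \citet{baranwal} showed that a GC operation improves the threshold for linear separability by roughly the square root of the degree. Like \citet{wang}, we follow them in conditioning on a graph with concentrated neighbor counts, which leaves Gaussian features. \citet{luan} allowed two unequal degrees with deterministic neighbor counts, and expressed the error of the quadratic Bayes rule through generalized $\chi^2$ distributions. The variance caused by random neighbor labels, which drives the second part of Theorem~\ref{thm:equal}, is also known. It appears in the covariance formulas of \citet{ghogho}, and is a form of the graph noise of \citet{vinas}. \citet{zhu} study the limiting risk of mean aggregation in a related regime where the neighborhood distributions merge.

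\textbf{Gaussian Classification.}
The ratio of a distance to a sum of standard deviations is classical. It governs the minimax linear rule of \citet{anderson}, and the picture of tangent ellipsoids appears in \citet{lanckriet}. Our lower bound for the Gaussian measure of a shifted ball is the usual symmetrization argument \citep[see][]{lishao}, which we reproduce. What we add is the use of this picture to handle the decision rule and the randomness of the graph in one step.

\section{Heterophilous Stochastic Block Models}

We use the model of \citet{wang} with zero topological noise, which is the setting of their Theorem~2. Fix $c$ and a positive probability vector $(\eta_0,\dots,\eta_{c-1})$. The labels $\varepsilon_i$ are independent draws from this vector, and $\CC_t=\{i:\varepsilon_i=t\}$. Given the labels, the entries $a_{ij}$ with $i\neq j$ are independent Bernoulli variables with means $m_{\varepsilon_i\varepsilon_j}$, where $\mathbf M=[m_{tq}]$ may depend on $n$. We only use independence within a row, so undirected graphs are covered too. Put
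\[
\bar p_t=\sum_q\eta_qm_{tq},\qquad \bar D_t=n\bar p_t,\qquad
\hat m_{tq}=\frac{\eta_qm_{tq}}{\bar p_t},\qquad \mh_t=(\hat m_{tq})_{q\in[c]} .
\]

\textbf{Gaussian Node Features.}
Node $j$ has features $\bX_j=\bmu_{\varepsilon_j}+\sigma\bg_j$, where the $\bg_j\sim\NN(\mathbf 0,\bI)$ are independent of each other, the labels and the graph. The means $\bmu_q\in\RR^d$ are orthogonal and have length $\gamma/\sqrt2$. Hence $\|\sum_qx_q\bmu_q\|=\gamma\|\bx\|/\sqrt2$ for all $\bx\in\RR^c$.

\textbf{Assumptions.}
The two assumptions of \citet{wang} are in force throughout.
\begin{assumption}\label{as:1}
$\bar D_t\asymp\bar D_k$ for all classes $t,k$.
\end{assumption}
\begin{assumption}\label{as:2}
$\bar D_t=\omega(\log^2n)$ for every class $t$.
\end{assumption}
We say that a pair of classes $t,k$ is in the \emph{fixed regime} if $d,\gamma,\sigma,\mh_t,\mh_k$ do not depend on $n$ and $\mh_t\ne\mh_k$. This describes a given heterophily pattern on a growing graph. Unless we say otherwise, these parameters may depend on $n$.

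\section{Theoretical Results}

We first state the claim under study and then present our results. The proofs are collected in Appendix~\ref{app}.

\subsection{Setting up the Claim}

Let $\bh_i\in\RR^c$ list the proportions of the classes in the neighborhood $\{j:a_{ij}=1\}$. Given the graph and the labels, $\tX_i$ is an average of independent Gaussian vectors, so
\begin{equation}
\tX_i\sim\NN(\bnu_i,\tau_i^2\bI),\qquad \bnu_i=\sum_qh_{iq}\bmu_q,\qquad \tau_i=\frac{\sigma}{\sqrt{D_{ii}}}.
\label{eq:law}
\end{equation}
The corresponding quantities for a class $s$ are $\tmu_s=\sum_q\hat m_{sq}\bmu_q$ and $\tilde\sigma_s=\sigma/\sqrt{\bar D_s}$.

Fix classes $t\ne k$ and put $L=\ln(\eta_t/\eta_k)$. A node $i\in\CC_t$ is classified correctly against $k$ on the event
$\zeta_i(k)=\{\eta_tf_t(\tX_i)>\eta_kf_k(\tX_i)\}$. There are two natural choices for the class densities $f_s$.
\begin{itemize}
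\item In the \emph{Gaussian rule}, $f_s$ is the density of $\NN(\tmu_s,\tilde\sigma_s^2\bI)$. This is the rule analyzed by \citet[Lemma~6]{wang}.\footnote{They write the one-dimensional normalizing constant. This changes the log-likelihood ratio by $O(d)$, and not at all for equal degrees. Our proofs cover both normalizations and either way of breaking ties.}
\item In the \emph{exact rule}, $f_s$ is the average of the densities \eqref{eq:law} over $i\in\CC_s$. This is the Bayes rule on the realized graph, which the Gaussian rule approximates.
\end{itemize}
The quantity of interest, denoted $\EE_{i\in\CC_t}\PP[\zeta_i(k)]$ by \citet{wang}, is
\[
\Acc_{tk}=\frac1{|\CC_t|}\sum_{i\in\CC_t}\PP\big[\zeta_i(k)\mid \bA,\varepsilon\big],
\]
taken to be $0$ if $\CC_t$ is empty. Their Theorem~2 asserts that, with probability at least $1-1/\mathrm{poly}(n)$ over the graph and the labels,
\begin{equation}
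\Acc_{tk}=\Phi\left(\frac{\gamma}{2\sigma}\frac{F_{tk}}{\varsigma_n}+\frac{\sigma}{\gamma}\frac{\varsigma_n}{F_{tk}}L\right),\qquad \varsigma_n=1+o(1).
\label{eq:claim}
\end{equation}

\subsection{Impact of Heterophily}

\begin{theorem}\label{thm:main}
For $\mh_t\ne\mh_k$, define
\[
G_{tk}=\frac{\sqrt2\,\|\mh_k-\mh_t\|}{\bar D_k^{-1/2}+\bar D_t^{-1/2}},\qquad
\theta=\frac{\sqrt{\ln n}+2\sqrt d\,\sigma/\gamma}{G_{tk}} .
\]
Suppose that $\theta\to0$, which is automatic in the fixed regime. Then for both rules, with high probability,
\[
\Acc_{tk}=\Phi\left(\frac{\gamma}{2\sigma}\frac{G_{tk}}{\varsigma_n}+\frac{\sigma}{\gamma}\frac{\varsigma_n}{G_{tk}}L\right),\qquad \varsigma_n=1+O(\theta).
\]
\end{theorem}

In the fixed regime, $G_{tk}\asymp\sqrt{\bar D_t}=\omega(\log n)$, so the error term is $\theta=o(1/\sqrt{\log n})$. When $\bar D_t=\bar D_k=\bar D$, both $G_{tk}$ and $F_{tk}$ equal $\sqrt{\bar D/2}\,\|\mh_k-\mh_t\|$, and the conclusion is the printed one. In general, we have the following criterion.

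\begin{corollary}\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, claim \eqref{eq:claim} holds if and only if $F_{tk}/G_{tk}\to1$. In particular, it holds in the fixed regime whenever $\bar D_k/\bar D_t\to1$.
\end{corollary}

The last condition is the one on which the original proof relies. In its final step, \citet[Appendix~A.2.3]{wang} infer $\sqrt{\bar D_k/\bar D_t}=1+o(1)$ from Assumption~\ref{as:1}, although their Section~3 describes that assumption as allowing any degrees of the same order.

\subsection{Impact of Unequal Degrees}

The difference between these two conditions matters. For two equally likely classes and
$\mathbf M=n^{-1/2}\left(\begin{smallmatrix}1&1\\1&7\end{smallmatrix}\right)$,
we have $\mh_0=(\frac12,\frac12)$, $\mh_1=(\frac18,\frac78)$ and $\bar D_1=4\bar D_0$. Thus $F_{01}/G_{01}=\sqrt{13}/2$, and \eqref{eq:claim} fails in the fixed regime. The next example shows that neither a different classifier nor an additive error $o(1)$ can rescue the general claim.

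\begin{proposition}\label{prop:counter}
Fix $d,\gamma,\sigma$, and take three equally likely classes with
\[
\mathbf M=n^{-1/2}\begin{pmatrix}0&0&1\\0&0&4\\1&4&0\end{pmatrix}.
\]
Both assumptions hold, and \eqref{eq:claim} predicts that $\Acc_{01}$ and $\Acc_{10}$ tend to $1$. However, there is a constant $\kappa>0$ such that, with high probability, every classifier $\RR^d\to\{0,1\}$ applied to $\tX$ has accuracy at most $1-\kappa$ on one of the classes $0$ and $1$.
\end{proposition}

The reason is that averaging keeps the degree out of the class centers, while \eqref{eq:F} puts it in. In fact, $F_{tk}$ is the gain of a differently normalized aggregator.

\begin{corollary}\label{cor:sqrt}
Replace $\tX$ by $\bD^{-1/2}\bA\bX$, and accordingly $(\tmu_s,\tilde\sigma_s)$ by $(\sqrt{\bar D_s}\,\tmu_s,\sigma)$. If $(\sqrt{\ln n}+2\sqrt d\,\sigma/\gamma)/F_{tk}\to0$, then \eqref{eq:claim} holds with high probability for both rules.
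\end{corollary}

\subsection{Impact of Weak Signals}

Theorem~\ref{thm:main} concerns accuracies that tend to $1$. Smaller accuracies arise if the feature noise grows with $n$, or if the two neighborhood distributions approach each other. For equal degrees, one identity handles both situations.

\begin{theorem}\label{thm:equal}
Let $\bar D_t=\bar D_k$ and $\mh_t\ne\mh_k$, and use the Gaussian rule.
\begin{enumerate}
\item If $F_{tk}=\omega(\sqrt{\log n})$, then \eqref{eq:claim} holds with high probability for arbitrary sequences $d,\gamma,\sigma$. Here the two occurrences of $\varsigma_n$ are separate factors, each $1+O(\sqrt{\log n}/F_{tk})$.
\item Put $\bu=(\mh_t-\mh_k)/\|\mh_t-\mh_k\|$. Suppose that $\gamma,\sigma$ are fixed, $F_{tk}\to F\in(0,\infty)$, and $\sum_q\hat m_{tq}(u_q-\langle\mh_t,\bu\rangle)^2\to v$. Then
\[
\EE[\Acc_{tk}]\to\Phi\left(\frac1{\varsigma}\Big(\frac{\gamma F}{2\sigma}+\frac{\sigma L}{\gamma F}\Big)\right),\qquad
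\varsigma=\sqrt{1+\frac{\gamma^2v}{2\sigma^2}} .
\]
\end{enumerate}
\end{theorem}

The second part shows that some lower bound on the gain is necessary, even for equal degrees. Take two equally likely classes with $m_{00}=m_{11}=n^{-1/2}+n^{-3/4}$ and $m_{01}=m_{10}=n^{-1/2}-n^{-3/4}$. Then $F_{01}=1$ and $v=1/2$, so $\EE[\Acc_{01}]\to\Phi(\gamma/(2\sigma\varsigma))$ with $\varsigma>1$. Claim \eqref{eq:claim} would give the limit $\Phi(\gamma/(2\sigma))$.

This correction is consistent with the synthetic experiments of \citet{wang}, which use $c=5$, $\gamma=\sqrt2$ and $\sigma=0.6$. A nearly uniform $\mh_t$ gives $v\approx1/5$ and $\varsigma\approx1.25$, and their Appendix~B.1 reports $\varsigma_n\approx1.2$. We offer this only as a numerical comparison, since our statement is asymptotic.

\section{Conclusion and Future Work}

The separability gain of a GC operation is determined by the moment at which two growing balls touch. This gives a short proof of the formula of \citet{wang} wherever it is true in the fixed regime, and the correct formula in the rest of that regime.

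Some parameter sequences outside the fixed regime are not covered. Among them are unequal degrees with $\theta\not\to0$, and gains that diverge no faster than $\sqrt{\log n}$. We also make no claim about the results of \citet{wang} on topological noise and on multiple layers.

\begin{thebibliography}{99}

\bibitem[Anderson and Bahadur(1962)]{anderson}
T.~W. Anderson and R.~R. Bahadur.
Classification into two multivariate normal distributions with different covariance matrices.
\emph{Annals of Mathematical Statistics}, 33(2):420--431, 1962.

\bibitem[Baranwal et~al.(2021)]{baranwal}
A.~Baranwal, K.~Fountoulakis, and A.~Jagannath.
Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization.
In \emph{ICML}, 2021. arXiv:2102.06966.

\bibitem[Deshpande et~al.(2018)]{deshpande}
Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel.
Contextual stochastic block models.
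In \emph{NeurIPS}, 2018.

\bibitem[Ghogho(2024)]{ghogho}
M.~Ghogho.
Revisiting neighborhood aggregation in graph neural networks for node classification using statistical signal processing.
arXiv:2407.15284, 2024.

\bibitem[Kipf and Welling(2017)]{kipf}
T.~N. Kipf and M.~Welling.
Semi-supervised classification with graph convolutional networks.
In \emph{ICLR}, 2017.

\bibitem[Lanckriet et~al.(2002)]{lanckriet}
G.~R.~G. Lanckriet, L.~El~Ghaoui, C.~Bhattacharyya, and M.~I. Jordan.
A robust minimax approach to classification.
\emph{Journal of Machine Learning Research}, 3:555--582, 2002.

\bibitem[Li and Shao(2001)]{lishao}
W.~V. Li and Q.-M. Shao.
Gaussian processes: Inequalities, small ball probabilities and applications.
In \emph{Handbook of Statistics}, volume~19, pages 533--597, 2001.

\bibitem[Luan et~al.(2023)]{luan}
S.~Luan, C.~Hua, M.~Xu, Q.~Lu, J.~Zhu, X.-W. Chang, J.~Fu, J.~Leskovec, and D.~Precup.
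When do graph neural networks help with node classification? Investigating the impact of homophily principle on node distinguishability.
In \emph{NeurIPS}, 2023. arXiv:2304.14274.

\bibitem[Ma et~al.(2022)]{ma}
Y.~Ma, X.~Liu, N.~Shah, and J.~Tang.
Is homophily a necessity for graph neural networks?
In \emph{ICLR}, 2022.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Vinas and Amini(2024)]{vinas}
L.~Vinas and A.~A. Amini.
Sharp bounds for poly-GNNs and the effect of graph noise.
arXiv:2407.19567, 2024.

\bibitem[Wang et~al.(2024)]{wang}
J.~Wang, Y.~Guo, L.~Yang, and Y.~Wang.
Understanding heterophily for graph neural networks.
In \emph{ICML}, PMLR 235:50489--50529, 2024. arXiv:2401.09125.

\bibitem[Zhu and Lan(2026)]{zhu}
T.~Zhu and W.~Lan.
Graph representation learning via adaptive expectile aggregation.
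arXiv:2610.37450, 2026.

\end{thebibliography}

\appendix

\section{Theoretical Proofs}\label{app}

Throughout, $n$ is sufficiently large.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Concentration of the Neighborhoods}

\begin{lemma}\label{lem:conc}
With high probability, every class $s$ is nonempty and every $i\in\CC_s$ satisfies
\[
\big|D_{ii}/\bar D_s-1\big|+\|\bh_i-\mh_s\|=O\Big(\sqrt{\ln n/\bar D_s}\Big).
\]
\end{lemma}

\begin{proof}
Condition only on $\varepsilon_i=s$. The number $N$ of neighbors $j\ne i$ in class $q$ is then binomial with parameters $n-1$ and $\eta_qm_{sq}$. Its mean is at most $\bar D_s$ and is within $1$ of $\bar D_s\hat m_{sq}$. Bernstein's inequality \citep[Theorem~2.8.4]{vershynin} gives
\[
\PP\big[|N-\EE N|\ge x\big]\le2e^{-x^2/(3\bar D_s)}\qquad\text{for }0\le x\le\bar D_s .
\]
Take $x^2=3(K+1)\bar D_s\ln n$, as Assumption~\ref{as:2} permits, and sum over the $cn$ pairs $(i,q)$. With probability at least $1-2cn^{-K}$, all counts, including the self-loops, satisfy $D_{ii}h_{iq}=\bar D_s\hat m_{sq}+O(\sqrt{\bar D_s\ln n})$. Summing over $q$ gives the estimate for $D_{ii}$, and dividing gives the one for $\bh_i$. Finally, class $s$ is empty with probability $(1-\eta_s)^n$.
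\end{proof}

\subsubsection{Two Touching Balls}

Consider centers $\bz_t,\bz_k\in\RR^d$ and widths $\rho_t\asymp\rho_k$. The balls of radii $R\rho_t$ and $R\rho_k$ around these centers touch when
\[
R=\frac{\|\bz_t-\bz_k\|}{\rho_t+\rho_k}.
\]
Let $\theta\to0$ satisfy $\theta R\ge\sqrt d$, so that $R\to\infty$. We say that $\NN(\bnu,\tau^2\bI)$ has \emph{type} $s\in\{t,k\}$ if
\[
\|\bnu-\bz_s\|=O(\theta R\rho_s)\qquad\text{and}\qquad\tau=(1+O(\theta))\rho_s,
\]
with the same implied constants for all Gaussians under consideration.

\begin{lemma}\label{lem:balls}
Let $f_s$ be an average of Gaussian densities of type $s$, and let $w_t,w_k>0$ satisfy $\ln(w_t/w_k)=O(d)$. If $\bY$ is Gaussian of type $t$, then
\[
\PP\big[w_tf_t(\bY)\le w_kf_k(\bY)\big]=e^{-(1+O(\theta))R^2/2}.
\]
\end{lemma}

\begin{proof}
Let $B_s$ be the ball with center $\bz_s$ and radius $(1-C\theta)R\rho_s$, where $C$ is a large constant.

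\emph{Each class wins on its ball.}
If $\bx\in B_t$, then $\|\bx-\bz_k\|\ge R\rho_k$ by the triangle inequality. Hence $\|\bx-\bnu\|/\tau$ is at most $(1-C\theta+O(\theta))R$ for every component of $f_t$, and at least $(1-O(\theta))R$ for every component of $f_k$. The implied constants here do not depend on $C$, so for large $C$ the squares of these numbers differ by at least $\theta R^2$. The weights and normalizing constants change the log-likelihood ratio by only $O(d)=o(\theta R^2)$. Thus $w_tf_t>w_kf_k$ on $B_t$, and in the same way $w_kf_k>w_tf_t$ on $B_k$. Therefore
\[
\PP[\bY\in B_k]\;\le\;\PP\big[w_tf_t(\bY)\le w_kf_k(\bY)\big]\;\le\;\PP[\bY\notin B_t].
\]
To estimate the two sides, write $\bY=\bnu+\tau\bg$ with $\bg\sim\NN(\mathbf 0,\bI)$.

\emph{Leaving $B_t$.}
This requires $\|\bg\|\ge(1-O(\theta))R$. Since $\EE e^{(1-\theta)\|\bg\|^2/2}=\theta^{-d/2}\le e^{d/\theta}\le e^{\theta R^2}$, Markov's inequality bounds its probability by $e^{-(1-O(\theta))R^2/2}$.

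\emph{Entering $B_k$.}
This means that $\bg$ lies in a ball whose radius is of order $R$ and whose nearest point to the origin has norm $(1+O(\theta))R$. That ball contains a ball of radius $r=2\theta R$ whose center $\by$ has norm $(1+O(\theta))R$. Shifting the Gaussian density by $\by$ and using the symmetry of $\bg$, we get
\[
\PP\big[\|\bg-\by\|\le r\big]
=e^{-\|\by\|^2/2}\,\EE\big[\cosh\langle\by,\bg\rangle\,\mathbf 1_{\|\bg\|\le r}\big]
\ge\tfrac34e^{-\|\by\|^2/2},
\]
because $\cosh\ge1$ and $\PP[\|\bg\|>r]\le d/r^2\le\frac14$. The right side is $e^{-(1+O(\theta))R^2/2}$.
\end{proof}

\subsubsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bz_s=\tmu_s$ and $\rho_s=\tilde\sigma_s$. Then $\rho_t\asymp\rho_k$ by Assumption~\ref{as:1}, $R=\gamma G_{tk}/(2\sigma)$, and $\theta R\ge\sqrt d$. Note that $R\rho_s=\gamma G_{tk}/(2\sqrt{\bar D_s})$ and $G_{tk}\le2\sqrt{\bar D_s}$ for $s\in\{t,k\}$. On the event of Lemma~\ref{lem:conc}, each $i\in\CC_s$ therefore satisfies
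\[
\|\bnu_i-\bz_s\|=O\Big(\gamma\sqrt{\ln n/\bar D_s}\Big)=O(\theta R\rho_s),\qquad
\frac{\tau_i}{\rho_s}=1+O\Big(\sqrt{\ln n/\bar D_s}\Big)=1+O(\theta).
\]
So the law \eqref{eq:law} has type $s$, and Lemma~\ref{lem:balls} applies to both rules. Averaging over $\CC_t$ gives
\[
1-\Acc_{tk}=e^{-(1+O(\theta))R^2/2}.
\]
It remains to rewrite this with $\Phi$. Let $x=\Phi^{-1}(\Acc_{tk})$, which tends to infinity. Since $\ln(1-\Phi(x))=-x^2/2+O(\ln x)$ and $\ln R\le\theta R^2$, we have $x=(1+O(\theta))R$. The number $b=(x+\sqrt{x^2-2L})/2$ satisfies $x=b+L/(2b)$ and $b=(1+O(\theta))R$. The theorem follows with $\varsigma_n=R/b$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
If $F_{tk}/G_{tk}\to1$, absorb this ratio into $\varsigma_n$. For the converse, put $\by=\sqrt{\bar D_k}\,\mh_k-\sqrt{\bar D_t}\,\mh_t$. The identity $\sqrt{\bar D_t}(\mh_k-\mh_t)=\by-(\sum_qy_q)\mh_k$ shows that $G_{tk}=O(F_{tk})$, so $\gamma F_{tk}/\sigma\to\infty$. Thus \eqref{eq:claim} makes $\Phi^{-1}(\Acc_{tk})$ asymptotic to $\gamma F_{tk}/(2\sigma)$, while Theorem~\ref{thm:main} makes it asymptotic to $\gamma G_{tk}/(2\sigma)$. Hence $F_{tk}/G_{tk}\to1$.

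In the fixed regime with $\bar D_k/\bar D_t\to1$, both gains are $(1+o(1))\sqrt{\bar D_t/2}\,\|\mh_k-\mh_t\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Here $(\bar D_0,\bar D_1,\bar D_2)=(1,4,5)\sqrt n/3$ and $\mh_0=\mh_1=(0,0,1)$. Both assumptions hold and $F_{01}=\sqrt{\bar D_0/2}\to\infty$, which gives the stated prediction.

For $i\in\CC_0\cup\CC_1$, every neighbor other than $i$ lies in class $2$, so $\|\bnu_i-\bmu_2\|=\gamma/D_{ii}$. On the event of Lemma~\ref{lem:conc}, the vector $(\tX_i-\bmu_2)/\tilde\sigma_0$ is thus Gaussian with mean $o(1)$. Its covariance is $(1+o(1))\bI$ in class $0$ and $(\frac14+o(1))\bI$ in class $1$. On the cube $[0,1]^d$, all these densities exceed some constant $2\kappa>0$. In the rescaled coordinates, any classifier assigns one label to at least half of the cube. It then misclassifies each node of the other class with probability at least $\kappa$.
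\end{proof}

\subsection{Proof of Corollary~\ref{cor:sqrt}}

\begin{proof}
Take $\bz_s=\sqrt{\bar D_s}\,\tmu_s$, $\rho_s=\sigma$ and $\theta=(\sqrt{\ln n}+2\sqrt d\,\sigma/\gamma)/F_{tk}$. Then $R=\gamma F_{tk}/(2\sigma)$ and $\theta R\ge\sqrt d$. Node $i\in\CC_s$ now has law $\NN(\sqrt{D_{ii}}\,\bnu_i,\sigma^2\bI)$. By Lemma~\ref{lem:conc} and $\|\tmu_s\|\le\gamma$, its mean is within $O(\gamma\sqrt{\ln n})=O(\theta R\sigma)$ of $\bz_s$. So it has type $s$, and the proof ends as for Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equal}}

\begin{proof}
Write $\bar D$ and $\tilde\sigma$ for the common degree and width, and put $R=\gamma F_{tk}/(2\sigma)$. Then $\tmu_t-\tmu_k=2R\tilde\sigma\be$ for a unit vector $\be$. The log-likelihood ratio at $\bx$, including the priors, is $L+2R^2+2R\langle\bx-\tmu_t,\be\rangle/\tilde\sigma$. By \eqref{eq:law}, every $i\in\CC_t$ therefore satisfies the exact identity
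\begin{equation}
\PP\big[\zeta_i(k)\mid\bA,\varepsilon\big]
=\Phi\left(\sqrt{\frac{D_{ii}}{\bar D}}\Big(R+\frac L{2R}+\frac{\gamma W_i}{\sqrt2\,\sigma}\Big)\right),
\qquad W_i=\sqrt{\bar D}\,\langle\bh_i-\mh_t,\bu\rangle .
\label{eq:identity}
\end{equation}

\textbf{1.} Put $\delta=\sqrt{\ln n}/F_{tk}$. Lemma~\ref{lem:conc} and $F_{tk}\le\sqrt{\bar D}$ give $\gamma W_i/\sigma=O(\delta R)$ and $D_{ii}/\bar D=1+O(\delta)$. Hence the argument of $\Phi$ in \eqref{eq:identity} is
\[
R+\frac L{2R}+O(\delta)\Big(R+\frac{|L|}{2R}\Big),
\]
uniformly in $i$. Since $\Phi$ is increasing, $\Phi^{-1}(\Acc_{tk})$ obeys the same estimate. It thus equals $(1+O(\delta))R+(1+O(\delta))L/(2R)$, as claimed.

\textbf{2.} Replacing $|\CC_t|$ by $n\eta_t$ in the definition of $\Acc_{tk}$ changes it by at most $\big|1-|\CC_t|/(n\eta_t)\big|$, whose expectation tends to $0$. By symmetry among the nodes, $\EE[\Acc_{tk}]=\PP[\zeta_0(k)\mid\varepsilon_0=t]+o(1)$. Condition only on $\varepsilon_0=t$, and consider
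\[
D_{00}\langle\bh_0-\mh_t,\bu\rangle=\sum_ja_{0j}\big(u_{\varepsilon_j}-\langle\mh_t,\bu\rangle\big).
\]
All terms are bounded by $2$. Those with $j\ne0$ are independent, with mean $0$ and variance $\bar p_t(v+o(1))$. Since $\bar D\to\infty$, the sum divided by $\sqrt{\bar D}$ converges in law to $\NN(0,v)$, by the Lindeberg central limit theorem, or by Chebyshev's inequality if $v=0$. Also $D_{00}/\bar D\to1$ in probability, so $W_0$ has the same limit. Now take expectations in \eqref{eq:identity}. As $\Phi$ is bounded and continuous, the result follows from $\EE\,\Phi(\alpha+\beta Z)=\Phi(\alpha/\sqrt{1+\beta^2})$ for $Z\sim\NN(0,1)$.
\end{proof}

\end{document}
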